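\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[linesnumbered, ruled, vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vphi}{\bm{\phi}}
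\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\vth}{\bm{\theta}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Lottery Tickets in Wide Linear Models:\\ Iterative Magnitude Pruning Minimises the $\ell_1$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We identify the predictor that \emph{iterative magnitude pruning} (IMP) selects in wide linear models, including random feature models and linearised ReLU networks. Each round of training has an $\ell_2$ bias and pruning is irreversible, yet the tickets reach the global minimum of the $\ell_1$ norm. If the features take finitely many patterns on the data and the initialisation is Gaussian at the mean-field scale, then IMP solves basis pursuit exactly, for almost every target vector. This fails for bounded initialisations and for one-shot pruning. For arbitrary bounded random features we prove a regularised version with Cauchy initialisation and explicit bounds. As a consequence, tickets learn two-layer ReLU networks from a number of samples independent of the dimension, and can need exponentially fewer samples than the dense model.
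\end{abstract}

\section{Introduction}
Iterative magnitude pruning (IMP) trains a model, deletes its smallest weights, rewinds the others to their initial values and repeats. Frankle and Carbin~\cite{frankle} found that the resulting sub-networks, or \emph{lottery tickets}, often generalise better than the dense network, and that gradual pruning finds better tickets than pruning in one shot. IMP therefore has an inductive bias of its own. Elesedy, Kanade and Teh~\cite{elesedy} asked why weight magnitude should be a good guide to pruning. They studied the question in linear models and proposed linearised networks and random features as the next cases to understand.

In these models there are far more weights than data, and a great many sub-networks fit the data perfectly. Which one does IMP choose? There is little reason to expect a simple answer. The procedure is greedy, and a feature that looks useless in the dense model may become essential after it has been deleted.

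We show that in sufficiently wide models the answer is simple: \emph{IMP finds a predictor of minimum $\ell_1$ norm}. No sparsity, incoherence or restricted isometry assumption is needed. Our results are as follows.
\begin{enumerate}[(i)]
\item For features with finitely many patterns on the data, unregularised IMP from a Gaussian initialisation returns an exact minimum $\ell_1$ norm interpolant (Theorem~\ref{thm:exact}). Among symmetric initial laws of finite variance, this holds for all such problems if and only if the law is unbounded.
\item For any distribution of bounded features, IMP with a ridge penalty and a Cauchy initialisation solves the lasso over the whole support of that distribution, to any prescribed accuracy. The required width is explicit, and $O(\log^3 p)$ rounds suffice for $p$ weights (Theorem~\ref{thm:general}).
\item IMP therefore performs feature learning. Applied to the output layer of a random ReLU network, it competes with every two-layer network of bounded norm (Corollary~\ref{cor:relu}), and it can improve exponentially on the sample complexity of the dense model (Corollary~\ref{cor:parity}).
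\end{enumerate}

The procedure is shown in Algorithm~\ref{alg:IMP}. With $\lambda=0$ and one weight pruned per round it is the algorithm of~\cite{elesedy}, trained to convergence. With $\lambda>0$, each round performs kernel ridge regression around the initialisation, using the normalised kernel of the current ticket and the same ridge parameter $\lambda$.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{Features $\Phi\in\R^{n\times p}$, targets $\vy\in\R^n$, initialisation $\vb\in\R^p$, ridge parameter $\lambda\ge0$, schedule $p=m_0>m_1>\dots>m_T\ge1$.}
\KwOut{Tickets $\vw^{(0)},\dots,\vw^{(T)}$}
Set $A_0=[p]$\;
\For{$k=0$ to $T$}{
Initialise $\vw=\vb_{A_k}$\;
Train the weights in $A_k$ by gradient flow on $\norm{\Phi\vw-\vy}^2+\lambda m_k\norm{\vw-\vb_{A_k}}_2^2$ and call the limit $\vw^{(k)}$\;
If $k<T$, let $A_{k+1}$ be the $m_{k+1}$ indices in $A_k$ with largest $\abs{w^{(k)}_j}$, breaking ties arbitrarily\;
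}
\caption{Iterative Magnitude Pruning}\label{alg:IMP}
\end{algorithm}

\subsection{Related Work}
The support recovery theorem of~\cite{elesedy} assumes that the nullspace of the design is orthogonal to a cone with non-empty interior, so it requires $n\ge p$. The guarantees for backward elimination in~\cite{ament} also assume full column rank. In the overparameterised setting the closest work is by Xie et al.~\cite{xie}, who run IMP on random features and find experimentally that it competes with $\ell_1$ minimisation. Their generalisation bounds concern thresholded basis pursuit rather than IMP. Ye et al.~\cite{ye} prove rates for building a sub-network by greedy forward selection and give counterexamples for its backward counterpart. Other work shows that good sub-networks exist at initialisation~\cite{malach}, or investigates the masks found by IMP experimentally~\cite{paul,redman}. We know of no earlier global optimality theorem for IMP in an overparameterised model.

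A bias towards small $\ell_1$ norm is known for gradient descent on diagonal linear networks~\cite{vaskevicius,woodworth} and on wide two-layer networks with both layers trained~\cite{chizat20}. There it comes from the non-linear parameterisation, whereas here it comes from pruning. The statistical advantage of $\ell_1$ over $\ell_2$ control of the output layer is due to Barron~\cite{barron} and Bach~\cite{bach}. Our corollaries combine their kind of argument with the new optimisation results.

Two ideas in our proofs have clear precedents. The first is that the squared $\ell_1$ norm is a minimum of squared kernel norms over reweightings of the features, which underlies kernel learning~\cite{micchelli} and iteratively reweighted least squares~\cite{daubechies}. The second is that a small population of well-placed neurons can drive a system away from a suboptimal equilibrium. This appears in mean-field analyses~\cite{chizat18,wei,rotskoff}, where neurons move or are created. In IMP they can only be deleted, so we must show that such a population is still present when it is needed.

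\subsection{Setup and Notation}
Write $[p]=\{1,\dots,p\}$. The model is $f_{\vw}(\vx)=\sum_j w_j\phi_j(\vx)$, and the column $\vphi_j\in\R^n$ of $\Phi$ lists the values of $\phi_j$ on the $n$ training inputs. On $\R^n$ we use the inner product $\ip{\bm u}{\bm v}=\frac1n\bm u^\top\bm v$ and its norm $\norm{\cdot}$, and we assume $\norm{\vphi_j}\le1$. The norms $\norm{\cdot}_1$ and $\norm{\cdot}_2$ are the usual ones. The vector $\vb_A$ agrees with $\vb$ on $A$ and is zero elsewhere. \emph{With high probability} means with probability tending to one as $p\to\infty$.

A \emph{dictionary} is a compact set $\D=-\D$ in the unit ball of $\R^n$ that contains every $\vphi_j$. Its elements are called \emph{atoms}. Let $\norm{\vf}_\D$ be the infimum of $\sum_i\abs{u_i}$ over all representations $\vf=\sum_iu_i\va_i$ by atoms. Computing $\norm{\vy}_\D$ is the basis pursuit problem. For $\lambda>0$ we use the lasso with a squared penalty,
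\[
J(\vw)=\norm{\Phi\vw-\vy}^2+\lambda\norm{\vw}_1^2,
\qquad
J^*=\inf_{\vf}\left\{\norm{\vf-\vy}^2+\lambda\norm{\vf}_\D^2\right\}.
\]
No sub-network, however it is chosen and trained, has $J(\vw)<J^*$. Set $F^*=J^*/\lambda$ if $\lambda>0$ and $F^*=\norm{\vy}_\D^2$ if $\lambda=0$. Splitting $\vy=(\vy-\vf)+\vf$ and applying Young's inequality gives the weak duality bound
\begin{equation}\label{eq:dual}
F^*\ge2\ip{\vy}{\vbeta}-\lambda\norm{\vbeta}^2-\max_{\va\in\D}\ip{\va}{\vbeta}^2
\qquad\text{for all }\vbeta\in\R^n.
\end{equation}

For round $k$ of Algorithm~\ref{alg:IMP}, define the pruned fraction, the remaining initial mass and the pruning threshold by
\[
\eta_k=1-\frac{m_{k+1}}{m_k},\qquad
\delta_k=\norm{\vb_{A_k}}_1,\qquad
t_k=m_k\max_{j\in A_k\setminus A_{k+1}}\abs{w^{(k)}_j}.
\]
Let $\vy_k=\vy-\Phi\vb_{A_k}$, so that $\norm{\vy_k-\vy}\le\delta_k$. The kernel of the ticket is the operator $K_k=\frac1{m_k}\sum_{j\in A_k}\ip{\vphi_j}{\cdot}\vphi_j$. Whenever $K_k+\lambda$ is invertible, put $\vbeta_k=(K_k+\lambda)^{-1}\vy_k$. Training then gives
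\begin{equation}\label{eq:weights}
m_kw^{(k)}_j=m_kb_j+\ip{\vphi_j}{\vbeta_k}\quad(j\in A_k),
\qquad
\vy-\Phi\vw^{(k)}=\lambda\vbeta_k.
\end{equation}
For $\lambda>0$ this is the stationarity condition. For $\lambda=0$ it describes the interpolant closest to the initialisation, which is the limit of gradient flow. Finally, define $q_k\ge0$ and $F_k$ by
\[
q_k^2=\ip{\vbeta_k}{K_k\vbeta_k}=m_k\norm{\vw^{(k)}-\vb_{A_k}}_2^2,
\qquad
F_k=\ip{\vy_k}{\vbeta_k}=q_k^2+\lambda\norm{\vbeta_k}^2.
\]
Every weight in $A_{k+1}$ has magnitude at least $t_k/m_k$. Together with Cauchy--Schwarz, this gives
\begin{equation}\label{eq:basic}
(1-\eta_k)t_k\le\norm{\vw^{(k)}}_1\le q_k+\delta_k,
\qquad
J(\vw^{(k)})\le\lambda F_k+\lambda\delta_k(2q_k+\delta_k).
\end{equation}
Our task is therefore to show that $F_k$ comes down to $F^*$.

\section{Warm Up: The Roles of Initialisation and Iteration}\label{sec:warm-up}
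Take $\vb=\bm0$ and $\lambda=0$, so that $F_k=m_k\norm{\vw^{(k)}}_2^2$. To first order, deleting a weight $w_j$ and retraining increases $\norm{\vw}_2^2$ by $w_j^2$, and so changes $F_k$ by $m_kw_j^2-\norm{\vw}_2^2$. This is most negative for the smallest weight. Magnitude pruning is thus a descent method for an upper bound on $\norm{\vw}_1^2$, and it makes progress until all the surviving weights have the same magnitude. Lemma~\ref{lem:descent} in the appendix makes this precise.

Descent does not imply convergence to the minimum, as the next two examples show. In both, $\lambda=0$, $n=2$ and the features are drawn independently from
\[
\va_1=(0,s),\qquad\va_2=(2s,s),\qquad\va_3=(1,0),\qquad\va_4=(0,1)
\]
with probabilities $\frac12-\omega,\frac12-\omega,\omega,\omega$. Here $0<s<1/4$, and $\omega>0$ is small in terms of $s$. The target is $\vy=(R,R)$, so $\norm{\vy}_\D\le2R$. An interpolant with total weight $u_3$ on the copies of $\va_3$ has $\ell_1$ norm at least $\abs{R-u_3}/(2s)$. If only $\va_1$ and $\va_2$ were present, in equal proportions and with $\vb=\bm0$, we would have
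\begin{equation}\label{eq:toy}
\big(\ip{\va_i}{\vbeta_0}\big)_{i=1}^4=R\,(s^{-1},\,s^{-1},\,0,\,s^{-2}).
\end{equation}

\begin{example}[Bounded initialisation]\label{ex:bounded}
Suppose that $\abs{b_j}\le G/p$, and take $R$ large in terms of $G$ and $s$. With high probability, as long as only copies of $\va_3$ have been pruned, $K_k$ is within $O(\omega)$ of the kernel used in~\eqref{eq:toy}. Also $\delta_k\le G$ and $m_k\abs{b_j}\le G$. By~\eqref{eq:weights} and continuity, the remaining copies of $\va_3$ have the smallest weights. They are therefore all deleted first, whatever the schedule. Every later interpolating ticket has at least $1/(4s)$ times the minimum $\ell_1$ norm.
\end{example}

\begin{example}[One-shot pruning]\label{ex:one-shot}
Let $R=1$ and $b_j=g_j/p$ with independent standard Gaussians $g_j$. Prune to $\lfloor\rho p\rfloor$ weights in one step, and let $p\to\infty$ and then $\rho\to0$. A copy of $\va_i$ survives if $\abs{g_j+\ip{\va_i}{\vbeta_0}}$ exceeds a threshold that tends to infinity. By~\eqref{eq:toy} and the Gaussian tail, the proportions $\pi_i$ of the atoms among the survivors satisfy $\pi_3/\min(\pi_1,\pi_2)\to0$. After retraining, the total weight on $\va_i$ is $u_i=\pi_i\ip{\va_i}{\vbeta_1}+O(\sqrt\rho)$. Since $\va_3=(\va_2-\va_1)/(2s)$, it follows that $\abs{u_3}\le o(1)(1+\norm{\vw^{(1)}}_1)$. In the limit, the $\ell_1$ norm is again at least $1/(4s)$ times the minimum.
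\end{example}

Gradual pruning from an unbounded initialisation avoids both failures, for the following reason.

\begin{lemma}[Lucky weights]\label{lem:lucky}
If $\norm{\vbeta_l}\le W$ and $t_l\le W$ for all $l<k$, then every $j$ with $\abs{b_j}>2W/m_k$ belongs to $A_k$. Moreover, a weight with $b_j\ne0$ is not pruned in any round $l$ in which $\sign(b_j)\ip{\vphi_j}{\vbeta_l}>t_l$.
\end{lemma}
\begin{proof}
By~\eqref{eq:weights}, $m_l\abs{w_j^{(l)}}\ge m_l\abs{b_j}+\sign(b_j)\ip{\vphi_j}{\vbeta_l}$ for $j\in A_l$. In both cases the right side exceeds $t_l$.
\end{proof}

A few copies of each feature survive only because their initial weights happen to be large. If the feature later becomes useful, these copies are protected while the rest of the model shrinks, and their share grows until they change the predictor.

\section{Exact $\ell_1$ Minimisation with IMP}\label{sec:exact}
In this section the data and a finite dictionary $\D$ are fixed, and $p\to\infty$. We initialise at the mean-field scale, $b_j=g_j/p$.

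\begin{definition}[Reserve property]
Random features $\vphi_j\in\D$ and initial weights $g_j/p$ have the \emph{reserve property} if
\begin{enumerate}[(a)]
\item there is a constant $G$ such that $\frac1p\sum_jg_j^2\le G^2$ with high probability;
\item for each $h>0$ there is $\alpha(h)>0$ such that, with high probability, for every $\va\in\D$ at least $\alpha(h)p$ indices satisfy $\abs{g_j}>h$ and $\sign(g_j)\vphi_j=\va$.
\end{enumerate}
\end{definition}

In the next two examples $\D$ consists of the values that the features take with positive probability, together with their negatives. The reserve property then follows from the law of large numbers.

\begin{example}[Random features]\label{ex:rf}
Let the $\vphi_j$ be i.i.d.\ with finitely many values. This covers threshold activations with any law of the hidden weights, and any activation with finite-precision hidden weights. Independently, let the $g_j$ be i.i.d., symmetric and unbounded, with finite variance.
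\end{example}

\begin{example}[Linearised ReLU networks]
Linearise $\frac1N\sum_{r=1}^Ns_r(\vth_r^\top\vx)_+$ in its hidden weights around $\vth_r\sim\mathcal N(0,\mathbb I_d)$, where the $s_r$ are independent random signs. This gives $p=Nd$ features $s_r\bm1\{\vth_r^\top\vx>0\}x_i$ with initial weights $\theta_{ri}/N$. There are finitely many activation patterns on the data. Each one that has positive probability occurs on an open cone, where every coordinate $\theta_{ri}$ is unbounded. For unit inputs of which no two are parallel, $\D$ spans $\R^n$~\cite[Theorem 3.1]{du}.
\end{example}

We call $\vy$ \emph{generic} if $\D$ spans $\R^n$ and $\vy$ lies in no proper subspace spanned by atoms. For a spanning dictionary this excludes only a set of measure zero.

\begin{theorem}[Implicit Bias of IMP]\label{thm:exact}
Assume the reserve property, and let $\lambda\ge0$ and $\epsilon>0$. If $\lambda=0$, assume that $\vy$ is generic. There are $\eta,\rho>0$, independent of $p$, such that with high probability the following holds for every schedule with $\max_l\eta_l\le\eta$ and every round with $m_k\le\rho p$.
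\begin{enumerate}[(i)]
\item If $\lambda>0$, then $J(\vw^{(k)})\le J^*+\epsilon$.
\item If $\lambda=0$, then $\Phi\vw^{(k)}=\vy$ and $\norm{\vw^{(k)}}_1\le\norm{\vy}_\D+\epsilon$.
\item If $\lambda=0$ and also $m_k\le\rho p/\max_j\abs{g_j}$, then $\norm{\vw^{(k)}}_1=\norm{\vy}_\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove that for every $\epsilon>0$ there are $\eta,\rho>0$ for which, with high probability,
\begin{equation}\label{eq:goal}
F_k\le F^*+\epsilon\qquad\text{whenever }m_k\le\rho p.
\end{equation}
All constants below are deterministic and do not depend on $p$ or on the schedule. We use (b) for only finitely many values of $h$, and work on the event that these instances of (b) hold, along with (a). In particular,
\begin{equation}\label{eq:delta}
\delta_k\le\sqrt{m_k}\,\norm{\vb}_2\le G\sqrt{m_k/p}.
\end{equation}

\emph{Step 1: rest points.}
Call $\ve\in\R^n$ a \emph{rest point} if there are $t\ge0$ and a probability vector $\pi$ on $\D$ with
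\[
\vy=t\sum_{\va}\pi_{\va}\va+\lambda\ve,
\qquad
\ip{\va}{\ve}=t\quad\text{whenever }\pi_{\va}>0.
\]
Suppose that $(\ve,t,\pi)$ and $(\ve',t',\pi')$ are two such triples and that $\pi,\pi'$ have the same support. Subtracting the two expressions for $\vy$ and pairing with $\ve-\ve'$ gives $(t-t')^2+\lambda\norm{\ve-\ve'}^2=0$. If $\lambda>0$, then $\ve=\ve'$. If $\lambda=0$, then $t=t'$ and the common support spans $\R^n$ by genericity, so again $\ve=\ve'$. Hence the set $\cE$ of rest points is finite. Put
\[
\cV=\{\ip{\vy}{\ve}:\ve\in\cE\}\cup\{F^*\}.
\]
At a rest point, $t^2=\ip{\vy}{\ve}-\lambda\norm{\ve}^2$. Call $\ve$ \emph{suboptimal} if $\ip{\vy}{\ve}>F^*$. In that case~\eqref{eq:dual} and the symmetry of $\D$ provide an atom $\va_{\ve}$ with
\begin{equation}\label{eq:violator}
\ip{\va_{\ve}}{\ve}>\sqrt{\ip{\vy}{\ve}-\lambda\norm{\ve}^2}.
\end{equation}

\emph{Step 2: a priori bounds.}
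By (b), $K_0\succeq\alpha(1)\sum_{\va\in\D}\ip{\va}{\cdot}\va$. So $K_0+\lambda$ is bounded below and $F_0\le C_0$ for a constant $C_0$. Set
\[
M=2+\max\left\{e^{32G(1+G)}(2+C_0),\ \max\cV\right\},
\]
and call round $k$ \emph{regular} if $K_k+\lambda$ is invertible and $F_k\le M$.

There is $\nu\in(0,1/2]$ such that $K_k+\lambda\succeq2\nu$ in every regular round. This is clear for $\lambda>0$. For $\lambda=0$, call an atom \emph{rare} if it has fewer than $\pi_0m_k$ copies in $A_k$. Since $\sqrt{m_k}\norm{\vw^{(k)}}_2\le\sqrt M+G$, the weights on rare atoms have $\ell_1$ norm at most $\sqrt{\abs{\D}\pi_0}(\sqrt M+G)$. Choose $\pi_0>0$ so that this is less than the distance from $\vy$ to every proper subspace spanned by atoms. As $\Phi\vw^{(k)}=\vy$, the atoms that are not rare must span $\R^n$. There are finitely many spanning subsets of $\D$, which gives $\nu$.

We take $\eta\le\nu$. Then $K_{k+1}+\lambda\succeq K_k+\lambda-\eta_k\succeq\nu$ after every regular round, and Lemma~\ref{lem:descent} applies. With~\eqref{eq:basic}, it gives constants $W$ and $C$ such that every regular round satisfies $\norm{\vbeta_k},t_k\le W$ and
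\begin{equation}\label{eq:step}
F_{k+1}\le F_k-\eta_k\big(Z_k-C(\delta_k+\eta_k)\big),
\qquad
\norm{\vbeta_{k+1}-\vbeta_k}\le C\eta_k.
\end{equation}
Here $Z_k$ is the average of $\abs{\ip{\vphi_j}{\vbeta_k}^2-t_k^2}$ over $j\in A_{k+1}$. None of $M,\nu,W,C$ depends on $\epsilon$.

Let $\rho_1\in(0,1)$, and let $k_1$ be the first round with $m_k\le\rho_1p$. Since $q_k+\delta_k\le(1+G)(1+F_k)$, Lemma~\ref{lem:descent} also gives, in regular rounds and for $C$ large enough,
\[
1+F_{k+1}\le\big(1+16(1+G)\eta_k\delta_k\big)(1+F_k)+C\eta_k^2.
\]
By~\eqref{eq:delta}, $\sum_k\eta_k\delta_k\le Gp^{-1/2}\sum_k(m_k-m_{k+1})m_k^{-1/2}\le2G$. Also $\sum_{k<k_1}\eta_k^2\le\eta\log(2/\rho_1)$. So if $C\eta\log(2/\rho_1)\le1$, induction shows that every round $k\le k_1$ is regular and has $F_k\le M-2$.

From now on we consider only rounds $k\ge k_1$. Given any $\zeta>0$, we can arrange that $\delta_k,\eta_k\le\zeta$ in these rounds by choosing first $\rho_1$ and then $\eta$. We will impose finitely many smallness conditions on $\zeta$.

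\emph{Step 3: descent away from rest points.}
For every $r>0$ there is $\kappa(r)>0$ such that, for small enough $\zeta$, regular rounds satisfy
\begin{equation}\label{eq:away}
\dist(\vbeta_k,\cE)>r\quad\Longrightarrow\quad F_{k+1}\le F_k-\kappa(r)\eta_k.
\end{equation}
Otherwise, by~\eqref{eq:step}, there would be a sequence of regular rounds, possibly from different runs, with $Z_k,\delta_k,\eta_k\to0$ and $\dist(\vbeta_k,\cE)>r$. Along a subsequence, $\vbeta_k$, $t_k$ and the proportions of the atoms in $A_k$ converge to some $\ve$, $t$ and $\pi$. Since $Z_k,\eta_k\to0$, we have $\abs{\ip{\va}{\ve}}=t$ on the support of $\pi$. The equation $(K_k+\lambda)\vbeta_k=\vy_k$ becomes $\vy=\sum_{\va}\pi_{\va}\ip{\va}{\ve}\va+\lambda\ve$. Replacing $\va$ by $-\va$ where necessary shows that $\ve\in\cE$, a contradiction.

Let $\Delta\in(0,1]$ be a lower bound on the gaps between distinct elements of $\cV$. Fix $r>0$ so small that distinct rest points are more than $4r$ apart, that $\norm{\vy}r\le\Delta/4$, and that for small $\zeta$ and every suboptimal $\ve$,
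\begin{equation}\label{eq:protect}
\norm{\vbeta_k-\ve}\le3r\quad\Longrightarrow\quad\ip{\va_{\ve}}{\vbeta_k}>t_k.
\end{equation}
The last requirement can be met by~\eqref{eq:violator} and continuity, because $t_k\le(q_k+\zeta)/(1-\zeta)$ and $q_k^2=\ip{\vy_k}{\vbeta_k}-\lambda\norm{\vbeta_k}^2$. Decrease $\epsilon$, and then $\zeta$, so that
\[
\epsilon\le\Delta/4,\qquad2\epsilon<\kappa(r)r/C,\qquad
W\zeta\le\epsilon/4,\qquad C\zeta\le r,\qquad2C\zeta^2\le\epsilon/2.
\]
Then $\abs{F_k-\ip{\vy}{\vbeta_k}}\le\epsilon/4$ in regular rounds. Applying~\eqref{eq:away} also with $r'=\epsilon/(1+4\norm{\vy})$ gives
\begin{equation}\label{eq:between}
\dist(F_k,\cV)\ge\epsilon/2\quad\Longrightarrow\quad F_{k+1}\le F_k-\kappa(r')\eta_k.
\end{equation}
Call $M-1$ and the numbers $V\pm\epsilon$, for $V\in\cV$, \emph{levels}. Each level is at distance at least $\epsilon$ from $\cV$. By~\eqref{eq:step}, $F_k$ rises by at most $\epsilon/2$ in a regular round, and by~\eqref{eq:between} it does not rise when it is within $\epsilon/2$ of a level. Hence, once $F_k$ is at or below a level, it stays so. Using the level $M-1$, we see that all rounds are regular.

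\emph{Step 4: escape from suboptimal rest points.}
Say that a run of consecutive rounds is \emph{short} if $m_k$ shrinks by at most a constant factor during it. We show, from the highest level downwards, that $F_k$ passes each level down to $F^*+\epsilon$ after a short run. There are finitely many levels, so this proves~\eqref{eq:goal}.

A run in which $F_{k+1}\le F_k-\kappa\eta_k$ throughout has $\sum\eta_k\le M/\kappa$. It is therefore short, as $1-\eta_k\ge e^{-2\eta_k}$. By~\eqref{eq:between}, it remains to treat a run that stays in a band
\[
V-\epsilon<F_k\le V+\epsilon,\qquad V\in\cV,\quad V>F^*.
\]
By~\eqref{eq:away}, after a short run either $F_k$ has left the band or $\vbeta_k$ is within $r$ of a rest point $\ve$. In the second case $\abs{\ip{\vy}{\ve}-V}\le\norm{\vy}r+5\epsilon/4<\Delta$, so $\ip{\vy}{\ve}=V$ and $\ve$ is suboptimal. All the preceding runs were short, so at this round $m_k\ge\rho'p$ for a constant $\rho'$.

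Apply (b) with $h=2W/\rho'$. At least $\alpha(h)p$ indices have $\sign(b_j)\vphi_j=\va_{\ve}$ and $\abs{b_j}>2W/m_k$. By Lemma~\ref{lem:lucky} they all belong to $A_k$, and by~\eqref{eq:protect} none is pruned while the iterates $\vbeta_l$ remain within $3r$ of $\ve$. The iterates must therefore leave this ball before the size falls below $\alpha(h)p$, that is, after a short run.

Each step has length at most $C\eta_l\le r$. After their last visit to the ball of radius $r$ and before this exit, the iterates cover a distance of at least $r$, in steps that start more than $r$ from every rest point. These steps have $\sum\eta_l\ge r/C$. By~\eqref{eq:away} they lower $F_l$ by at least $\kappa(r)r/C>2\epsilon$, which takes it below the band. This proves~\eqref{eq:goal}. Points (i) and (ii) follow from~\eqref{eq:weights}, \eqref{eq:basic} and~\eqref{eq:delta}, after decreasing $\epsilon$ and $\rho$.

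\emph{Step 5: exactness.}
Let $\lambda=0$ and $B=\norm{\vy}_\D>0$. Linear programming duality gives $\vbeta^*$ with $\max_{\va}\abs{\ip{\va}{\vbeta^*}}=B$ and $\ip{\vy}{\vbeta^*}=B^2$. Call an atom \emph{slack} if $\abs{\ip{\va}{\vbeta^*}}<B$. Choose $\gamma\in(0,B]$ such that $\abs{\ip{\va}{\vbeta^*}}\le B-\gamma$ for all slack atoms. Identity~\eqref{eq:square} in the appendix, applied at $\vbeta^*$, gives
\[
\frac1{m_k}\sum_{j\in A_k}\left(B^2-\ip{\vphi_j}{\vbeta^*}^2\right)+\nu\norm{\vbeta_k-\vbeta^*}^2
\le F_k-B^2+2\delta_k\norm{\vbeta^*}.
\]
Recall that $\nu$ does not depend on $\epsilon$. By~\eqref{eq:goal} and~\eqref{eq:delta} we can choose $\eta$ and $\rho_2$ so that, whenever $m_k\le\rho_2p$, at most a quarter of the surviving features are slack and $\norm{\vbeta_k-\vbeta^*}\le\gamma/8$. Put $m^\circ=p\min\{\rho_2,\gamma/(8\max_j\abs{g_j})\}$. For $m_k\le m^\circ$, equation~\eqref{eq:weights} gives
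\[
\abs{m_kw_j^{(k)}-\ip{\vphi_j}{\vbeta^*}}\le\gamma/4\qquad(j\in A_k).
\]
In these rounds the slack features have strictly smaller weights than the others, so they are pruned first. The first such round has size at least $m^\circ/2$, so no slack feature is left once $m_k\le3m^\circ/8$. Each remaining weight has the sign of $\ip{\vphi_j}{\vbeta^*}=\pm B$, and therefore
\[
B\norm{\vw^{(k)}}_1=\sum_jw^{(k)}_j\ip{\vphi_j}{\vbeta^*}=\ip{\vy}{\vbeta^*}=B^2.
\]
Since $\max_j\abs{g_j}\ge1$ by (b), this proves (iii).
\end{proof}

For a Gaussian initialisation and one weight pruned per round, every ticket with size between a constant and a constant multiple of $p/\sqrt{\log p}$ is thus an exact solution of basis pursuit. Pruning a small fixed fraction per round reaches these tickets in $O(\log p)$ rounds. Example~\ref{ex:bounded} shows that unboundedness in Example~\ref{ex:rf} is necessary as well as sufficient for the conclusion to hold on all problems. Example~\ref{ex:one-shot} shows that iteration is also necessary.

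\section{Feature Learning with IMP}\label{sec:general}
We now allow a continuum of features and give explicit bounds. Let the $\vphi_j$ be i.i.d.\ from any distribution on the unit ball. Let $\D$ be the support of $\sigma\vphi_1$, where $\sigma$ is an independent random sign, and put
\[
\mu(r)=\inf_{\va\in\D}\mathbb P\big(\norm{\sigma\vphi_1-\va}\le r\big).
\]
By compactness, $\mu(r)>0$ for all $r>0$. We use a Cauchy initialisation, because its tail keeps the number of lucky weights in Lemma~\ref{lem:lucky} proportional to the size of the ticket.

\begin{theorem}[IMP with General Features]\label{thm:general}
There are absolute constants $c,C>0$ with the following property. Let $\norm{\vy}\le1$, let $\lambda,\epsilon\in(0,1]$, put $\mu=\mu(c\lambda\epsilon)$ and suppose that
\begin{equation}\label{eq:width}
\log p\ge\frac{C}{\lambda^2\epsilon^2}\log^2\frac{2}{\lambda\epsilon\mu}.
\end{equation}
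Let $b_j=g_j/(p\log^4p)$, where the $g_j$ are i.i.d.\ standard Cauchy and independent of the features. Suppose that each round prunes either one weight or a fraction at most $1/\log^2p$ of the survivors. Then, with probability at least $1-C/\log p$, every ticket $\vw$ of size $m\le\sqrt p$ satisfies
\[
J(\vw)\le e^{12/(\lambda m)}\,(J^*+\epsilon).
\]
\end{theorem}

\begin{proof}
We find a long run of rounds in which $\vbeta_k$ hardly moves, and show that this can happen only near the optimum. We may assume that the schedule reaches a size at most $\sqrt p$. Set
\[
\Lambda=\log p,\quad\zeta=\Lambda^{-2},\quad\gamma=c\epsilon,\quad W=\frac6\lambda,\quad
H=\left\lceil\log_2\frac{W\Lambda^4}{\mu}\right\rceil+8,\quad
N=\left\lceil\frac{HW^2}{\gamma^2}\right\rceil.
\]
The constants in $O(\cdot)$ are absolute and do not depend on $c\le1$. We have $H=O(\log(2/(\lambda\mu))+\log\Lambda)$. So if $C$ is large in terms of $c$, then~\eqref{eq:width} gives $NH\le\Lambda/2$. In particular,
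\begin{equation}\label{eq:small}
\Lambda\ge H^2W^2/\gamma^2,\qquad\zeta\le\gamma^4/(HW)^4.
\end{equation}
For $0\le i<NH$, let \emph{block} $i$ consist of the rounds with $s_i<m_k\le2s_i$, where $s_i=2^{-i-1}p\ge\sqrt p$. These rounds have $\eta_k\le\zeta$, so the sum of the $\eta_k$ over any block lies between $1/4$ and $1$.

\emph{Step 1: the initialisation.}
With probability $1-O(1/p)$, all $\abs{g_j}\le p^2$. The mean of $\abs{g_j}\bm1\{\abs{g_j}\le p^2\}$ is $O(\Lambda)$. By Markov's inequality, $\norm{\vb}_1\le\zeta$ with probability $1-O(1/\Lambda)$.

Take a maximal subset $\D_0\subset\D$ with pairwise distances greater than $2\lambda\gamma$. It has at most $1/\mu$ points, and every atom is within $2\lambda\gamma$ of one of them. For $\va\in\D_0$ and $i<NH$, let
\[
L(\va,i)=\left\{j:\norm{\sign(b_j)\vphi_j-\va}\le\lambda\gamma,\ \abs{b_j}>2W/s_i\right\}.
\]
Since $\mathbb P(\abs{g_j}>x)\ge1/(2x)$ for $x\ge1$, the size of this set is binomial with mean at least
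\[
\frac{\mu s_i}{4W\Lambda^4}\ge2^{6-H}s_i\ge p^{1/4}.
\]
There are at most $\Lambda/\mu\le\Lambda p^{1/4}$ such sets. By Chernoff's inequality and a union bound, with probability $1-O(1/\Lambda)$ they all satisfy
\begin{equation}\label{eq:reserve}
\abs{L(\va,i)}\ge2^{5-H}s_i.
\end{equation}
We work on these events. Then $\delta_k\le\zeta$, $\norm{\vy_k}\le2$, $\norm{\vbeta_k}\le2/\lambda$ and $q_k^2\le F_k\le4/\lambda$ in every round. By~\eqref{eq:basic}, $t_k\le W$. For rounds in the blocks, \eqref{eq:basic} and Lemma~\ref{lem:descent} with $\nu=\lambda$ give
\begin{equation}\label{eq:blockstep}
t_k^2\le q_k^2+O(W\zeta),
\qquad
F_{k+1}\le F_k-\eta_kZ_k+O(W^2\zeta\eta_k).
\end{equation}

\emph{Step 2: a long run with little movement.}
Let $k_i$ minimise $Z_k$ over block $i$. Summing~\eqref{eq:blockstep},
\[
\frac14\sum_{i<NH}Z_{k_i}\le F_0+O(W^2\zeta NH)=O(W).
\]
Hence there are $H$ consecutive blocks, say $i_0,\dots,i_0+H-1$, over which the $Z_{k_i}$ sum to $O(W/N)$.

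Suppose that $k=k_i$ and $k<l\le k_{i+1}$. Then $A_l\subset A_{k+1}$ and $m_l\ge m_k/4$, so $\ip{\vbeta_k}{K_l\vbeta_k}\le t_k^2+4Z_k$. By~\eqref{eq:square} and~\eqref{eq:blockstep},
\begin{align*}
\lambda\norm{\vbeta_l-\vbeta_k}^2
&\le F_l-F_k-2\ip{\vy_l-\vy_k}{\vbeta_k}+\ip{\vbeta_k}{K_l\vbeta_k}-q_k^2\\
&\le4Z_k+O(W^2\zeta).
\end{align*}
Now fix $k=k_{i_0}$ and $k'=k_{i_0+H-1}$. The triangle inequality, Cauchy--Schwarz and~\eqref{eq:small} show that
\[
\norm{\vbeta_l-\vbeta_k}^2=O\big(HW^2/N+H^2W^3\zeta\big)=O(\gamma^2)
\qquad(k\le l\le k').
\]
Recall that $q_l^2=\ip{\vy_l}{\vbeta_l}-\lambda\norm{\vbeta_l}^2$, with $\norm{\vy_l}\le2$ and $\lambda\norm{\vbeta_l}\le2$. It follows that $q_l^2=q_k^2+O(\gamma)$, and so $t_l^2\le q_k^2+O(\gamma)$, for all these $l$.

\emph{Step 3: near-optimality.}
Let $\va\in\D_0$. By Lemma~\ref{lem:lucky}, $L(\va,i_0)\subset A_k$. On the other hand $m_{k'}\le2^{2-H}s_{i_0}$, which is less than $\abs{L(\va,i_0)}$ by~\eqref{eq:reserve}. So some $j\in L(\va,i_0)$ is pruned in a round $l$ with $k\le l<k'$. Using Lemma~\ref{lem:lucky} again, $\sign(b_j)\ip{\vphi_j}{\vbeta_l}\le t_l$. Every atom $\va'$ within $2\lambda\gamma$ of $\va$ therefore satisfies
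\[
\ip{\va'}{\vbeta_k}\le t_l+3\lambda\gamma\norm{\vbeta_k}+\norm{\vbeta_l-\vbeta_k}=t_l+O(\gamma).
\]
As $\va$ varies this covers all of $\D$. Since $\D$ is symmetric, $\max_{\va'\in\D}\ip{\va'}{\vbeta_k}^2\le q_k^2+O(W\gamma)$. Substituting in~\eqref{eq:dual},
\[
F^*\ge2\ip{\vy_k}{\vbeta_k}-\lambda\norm{\vbeta_k}^2-q_k^2-O(W\gamma)=F_k-O(W\gamma).
\]

\emph{Step 4: the remaining rounds.}
In every round $l$ we have $(q_l+\delta_l)^2\le F_l+O(W\zeta)$, so Lemma~\ref{lem:descent} gives
\[
F_{l+1}\le(1+12\eta_l^2/\lambda)F_l+O(W^2\zeta\eta_l).
\]
Over the rounds that precede a ticket of size $m$, we have $\sum\eta_l\le\Lambda$ and $\sum\eta_l^2\le\zeta\Lambda+\sum_{j>m}j^{-2}\le1/\Lambda+1/m$. If $m_l=m\le\sqrt p$, then $l>k$ and
\[
F_l\le e^{12/(\lambda m)}e^{2W/\Lambda}\big(F_k+O(W^2/\Lambda)\big)
\le e^{12/(\lambda m)}\big(F^*+O(W\gamma)\big),
\]
where we used $W/\Lambda\le\gamma$. By~\eqref{eq:basic}, $J(\vw^{(l)})\le e^{12/(\lambda m)}(J^*+O(\gamma))$. Choosing $c$ small enough completes the proof.
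\end{proof}

Pruning $\max\{1,\lfloor m_k/\log^2p\rfloor\}$ weights per round reaches any size in $O(\log^3p)$ rounds. If $\norm{\vy}_\D\le B$ and $m\ge12$, the choice $\lambda=12/m$ gives a ticket with $m$ weights and training error $O(B^2/m+\epsilon)$. This is the classical rate for $m$-term approximation~\cite{barron}, attained here by a method that only deletes.

We turn to test error. Let $\mathcal F_B$ be the class of networks $\sum_iu_i(\vth_i^\top\vx)_+$, of any width, with unit vectors $\vth_i\in\R^d$ and $\sum_i\abs{u_i}\le B$. Write $\mathcal R(f)=\mathbb E(f(\vx)-y)^2$.

\begin{corollary}[Tickets learn two-layer networks]\label{cor:relu}
Draw $n$ examples independently from any distribution with $\norm{\vx}_2\le1$ and $\abs y\le1$. Let $\phi_j(\vx)=(\vth_j^\top\vx)_+$, with the $\vth_j$ independent and uniform on the unit sphere. Let $B\ge1$ and $\epsilon,\vartheta\in(0,1)$, and run IMP as in Theorem~\ref{thm:general} with $\lambda=\epsilon/B^2$. Suppose that, for a large absolute constant $C$,
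\[
n\ge CB^4\epsilon^{-4}\log(2/\vartheta),
\qquad
\log p\ge Cd^2B^4\epsilon^{-4}\log^2(2B/\epsilon).
\]
Then, with probability at least $1-\vartheta-C/\log p$, every ticket $\vw$ of size between $12B^2/\epsilon^2$ and $\sqrt p$ satisfies
\[
\mathcal R(f_{\vw})\le\inf_{f\in\mathcal F_B}\mathcal R(f)+8\epsilon.
\]
\end{corollary}
\begin{proof}
The features are $1$-Lipschitz in $\vth$, and for $r\le1$ the sphere is covered by at most $(3/r)^d$ caps of radius $r$. So $\mu(r)\ge\frac12(r/3)^d$ and~\eqref{eq:width} holds. Since $J^*\le1$, Theorem~\ref{thm:general} gives $J(\vw)\le e^\epsilon(J^*+\epsilon)\le J^*+5\epsilon$. Thus $f_{\vw}\in\mathcal F_{B'}$ with $B'^2=6B^2/\epsilon$, and its training error exceeds that of any $f\in\mathcal F_B$ by at most $\lambda B^2+5\epsilon=6\epsilon$. The Rademacher complexity of $\mathcal F_{B'}$ is $O(B'/\sqrt n)$. By contraction and bounded differences~\cite{bartlett}, with probability at least $1-\vartheta$ the training and test errors differ by $O(B'^2\sqrt{\log(2/\vartheta)/n})\le\epsilon$, uniformly over $\mathcal F_{B'}$.
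\end{proof}

Neither the sample size nor the required size of the ticket depends on $d$. Our last result shows that the dense model can be far worse. It uses the original algorithm, with no penalty and a Gaussian initialisation.

\begin{corollary}[Tickets beat the dense model]\label{cor:parity}
Let the inputs be independent and uniform on $\{\pm1\}^d$, let $S\subset[d]$ be uniformly random and let $\chi_S(\vx)=\prod_{i\in S}x_i$. The targets are $\chi_S(\vx_i)+\xi_i$, with the $\xi_i$ independent and uniform on $[-1/n,1/n]$. Take $\phi_j(\vx)=(\vth_j^\top\vx+c_j)_+/(2d)$, with $(\vth_j,c_j)$ uniform on $\{-1,0,1\}^d\times\{-d,\dots,d\}$, and $b_j\sim\mathcal N(0,p^{-2})$, all independent. Run Algorithm~\ref{alg:IMP} with $\lambda=0$ and one weight pruned per round. Measure error by $\mathbb E_{\vx}(f_{\vw}(\vx)-\chi_S(\vx))^2$.
\begin{enumerate}[(i)]
\item For all $n$ and $p$, the expected error of the dense model is at least $1-(n+1)2^{-d}$.
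\item If $n=d^{10}$ and $p$ is large enough in terms of $d$, then the ticket of size $\lfloor\sqrt p\rfloor$ has error $O(d^{-1/2})$, with probability tending to one as $d\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Point (i) is the standard dimension argument for linear methods (see~\cite{kamath}). The dense predictor lies in the span of $f_{\vb}$ and the $n$ functions $\sum_j\phi_j(\vx_i)\phi_j$. This space does not depend on $S$. The $2^d$ parities are orthonormal, so their squared projections onto it sum to at most $n+1$.

For (ii), note that $\chi_S$ is a piecewise linear function of $\sum_{i\in S}x_i$ with slopes $\pm1$. It is a combination of the constant $1$ and $\abs S$ ReLUs with integer biases, with coefficients of total magnitude at most $2d$. With probability at least $1-n^22^{-d}$ the inputs are distinct. The function $(\vx_i^\top\vx-d+1)_+$ is the indicator of $\vx_i$, so in this case $\D$ spans $\R^n$ and $\norm{\vy}_\D\le2d(2d+1)\le6d^2$. The noise makes $\vy$ generic almost surely.

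Apply Theorem~\ref{thm:exact} conditionally on the data. With high probability, the ticket interpolates $\vy$ and has $\ell_1$ norm at most $6d^2$. There are $e^{O(d)}$ possible features, each bounded by one, so their combinations with this norm have Rademacher complexity $O(d^2\sqrt{d/n})$. As in the previous proof, with probability at least $1-e^{-d}$ every such interpolant has error at most $n^{-2}+O(d^4\sqrt{d/n})=O(d^{-1/2})$.
\end{proof}

A width exponential in $d$ is unavoidable here. Applying the argument for (i) to the span of all $p$ features shows that any method of choosing and training a sub-network has expected error at least $1-p2^{-d}$.

\section{Discussion}
In wide linear models, IMP converts the $\ell_2$ bias of training into an $\ell_1$ bias. Each part of the procedure has a role. Pruning by magnitude decreases an upper bound on the $\ell_1$ norm. Rewinding to a random initialisation keeps a reserve of every feature. Iteration lets the useful part of that reserve take over.

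Our results concern fixed features and large widths. Theorem~\ref{thm:exact} gives no useful estimate of the width and relies on the mean-field scale of the initialisation. Theorem~\ref{thm:general} is quantitative, but uses a penalty and heavy tails. We do not know whether a Gaussian initialisation suffices for a continuum of ReLU features, or whether the dependence of the width on $1/\mu$ can be improved from quasi-polynomial to polynomial. The initialisation matters here for finding the mask, and its effect on the final predictor is small. Explaining why tickets in deep networks degrade when reinitialised will require an analysis in which the features also change during training.

\appendix
\section{One Round of Pruning}
Let $\Psi_l(\vbeta)=2\ip{\vy_l}{\vbeta}-\ip{\vbeta}{(K_l+\lambda)\vbeta}$. Whenever $K_l+\lambda$ is invertible, completing the square gives
\begin{equation}\label{eq:square}
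F_l=\Psi_l(\vbeta)+\ip{\vbeta_l-\vbeta}{(K_l+\lambda)(\vbeta_l-\vbeta)}
\qquad\text{for all }\vbeta\in\R^n.
\end{equation}

\begin{lemma}\label{lem:descent}
Suppose that $\eta_k\le1/2$, and that $K_k+\lambda\succeq\nu$ and $K_{k+1}+\lambda\succeq\nu$ for some $\nu\in(0,1]$. Put
\[
Z_k=\frac1{m_{k+1}}\sum_{j\in A_{k+1}}\left\lvert\ip{\vphi_j}{\vbeta_k}^2-t_k^2\right\rvert.
\]
Then $\norm{\vbeta_{k+1}-\vbeta_k}\le\eta_k(t_k+\norm{\vbeta_k})/\nu$ and
\[
F_{k+1}\le F_k-\eta_kZ_k+16\eta_k\delta_k(q_k+\delta_k)+\frac{12}{\nu}\eta_k^2(q_k+\delta_k)^2.
\]
\end{lemma}
\begin{proof}
Drop the index $k$ from $m,\eta,t,q,\delta$ and $\vw$. Write $v_j=\ip{\vphi_j}{\vbeta_k}$ and $P=A_k\setminus A_{k+1}$, so that $\abs P=\eta m$. From the definitions,
\[
\vy_{k+1}-\vy_k=\sum_{j\in P}b_j\vphi_j,
\qquad
K_k-K_{k+1}=\frac1m\sum_{j\in P}\ip{\vphi_j}{\cdot}\vphi_j-\eta K_{k+1}.
\]
Combining these with~\eqref{eq:weights},
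\begin{equation}\label{eq:increment}
(K_{k+1}+\lambda)(\vbeta_{k+1}-\vbeta_k)=\sum_{j\in P}w_j\vphi_j-\eta K_{k+1}\vbeta_k.
\end{equation}
The sum has norm at most $\eta t$, and $K_{k+1}$ has operator norm at most one. This proves the first claim.

Let $\bar q^2=\ip{\vbeta_k}{K_{k+1}\vbeta_k}$, so that $\bar q^2\le2q^2$. For $j\in P$ we have $2b_jv_j+v_j^2/m\le mw_j^2\le t^2/m$. Therefore
\[
\Psi_{k+1}(\vbeta_k)=F_k+\sum_{j\in P}\left(2b_jv_j+\frac{v_j^2}m\right)-\eta\bar q^2\le F_k-\eta(\bar q^2-t^2).
\]
Apply~\eqref{eq:square} with $l=k+1$ and $\vbeta=\vbeta_k$. By~\eqref{eq:increment} and $K_{k+1}(K_{k+1}+\lambda)^{-1}K_{k+1}\preceq K_{k+1}$, its quadratic term is at most $2\eta^2t^2/\nu+2\eta^2\bar q^2$. Since $t\le2(q+\delta)$ by~\eqref{eq:basic},
\[
F_{k+1}\le F_k-\eta(\bar q^2-t^2)+12\eta^2(q+\delta)^2/\nu.
\]
Finally, each $j\in A_{k+1}$ has $\abs{v_j}\ge t-m\abs{b_j}$, so $(t^2-v_j^2)_+\le2tm\abs{b_j}$. Hence
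\[
Z_k=\bar q^2-t^2+\frac2{m_{k+1}}\sum_{j\in A_{k+1}}(t^2-v_j^2)_+
\le\bar q^2-t^2+8t\delta
\le\bar q^2-t^2+16\delta(q+\delta),
\]
and the second claim follows.
\end{proof}

\end{document}
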